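# Near-Minimum Preference Poisoning Attack on Offline RLHF with Arbitrary Policy Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who flips labels in an offline preference dataset can steer Direct Preference Optimization (DPO) toward a target policy. Existing guarantees for finding the fewest flips need a log-linear policy, known features, and a separated or incoherent gradient dictionary. We show that finding a near-minimum attack is no harder than training, for any policy class with bounded margins, convex or not. Suppose that $K$ flips nearly reach the target, and that the number $n$ of comparisons is large relative to the capacity of the class. The Retrain-and-Mix Attack (RAM-A) then reaches policy error $\varepsilon$ with $K+\gamma n$ flips and $O(1/(\gamma\varepsilon)^2)$ black-box retrainings. Without the feasibility assumption, it returns either such an attack or a certificate that no $K$-flip attack exists. We prove matching lower bounds on the trade-off between extra flips, error and retrainings. For log-linear policies, the Convex Gap Rounding Attack (CGR-A) needs no extra flips and handles every target, with an additive error that is optimal up to a constant unless P = NP.

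## 1 Introduction

Offline reinforcement learning from human feedback (RLHF) fits a policy to a fixed set of pairwise comparisons, often through DPO (Rafailov et al., 2023). Whoever controls some of these comparisons can influence the policy. Nika et al. (2025) analyzed attackers who inject new comparisons. Yang, Xu and Lai (2026a) studied attackers who only flip existing labels, and asked for the fewest flips that produce a given target policy.

For log-linear policies, Yang et al. reduce this question to binary sparse approximation. Their guarantees require a separation or coherence condition, and their impossibility certificates are only sufficient. They also identify three obstacles to treating general policy classes. First, the attack dictionary needs per-example gradients. Second, making the target stationary does not make it a minimizer. Third, without strong convexity a small gradient says nothing about the trained policy.

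We remove all three obstacles by working with preference margins in place of gradients. The argument combines two facts.

- Training is *monotone* over any policy class: flipping a set of labels moves their total margin in the direction of the flips. Each retraining therefore gives a linear inequality that the unknown best attack satisfies.
- Labels sampled from the target make every other policy pay its divergence from the target.

Monotonicity alone cannot distinguish the target from a distant policy of equal loss. Resampling all labels costs $\Omega(n)$ flips, however cheap the best attack is. Resampling a small fraction $\gamma$, on top of a learned attack, supplies the missing curvature at a cost of $\gamma n$ flips.

This leads to the *Retrain-and-Mix Attack* (RAM-A). Suppose that $K$ flips make unregularized DPO output the target, in a class of $e^H$ policies with $H\le K$. With $K+\Gamma$ flips and $T$ retrainings, RAM-A reaches average preference divergence

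$$
O\left(\min\left\{\frac{\sqrt{KH}}{\Gamma},\ \frac{nH}{\Gamma^2}\right\}+\frac{Kn}{\Gamma^2T}\right).
$$

In particular, $(1+o(1))K$ flips give vanishing error whenever $K\gg H$. The dataset is arbitrary, and the attacker never sees the features, architecture or regularizer. Theorem 4.1 also covers inexact training and inexact targets.

The bound cannot be improved. Beating the first term by more than a constant factor takes $e^{\Omega(H)}$ retrainings, and is NP-hard for explicitly listed classes. The second term is tight as well. Section 4.3 gives the parameter ranges.

For log-linear policies, the extra flips are unnecessary. Our *Convex Gap Rounding Attack* (CGR-A) keeps the budget $K$ and nearly matches the best $K$-flip attack, even when the target is out of reach.

**Additional Related Work:** The closest earlier results are the model-targeted attack of Suya et al. (2021), which needs a convex learner, and the black-box teaching algorithm of Dasgupta et al. (2019). Appendix A discusses these and credits the tools we use.

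## 2 Problem Formulation

### 2.1 Offline RLHF and DPO

The dataset has $n$ comparisons $(s_i,a_i,a_i',o_i)$, each with a prompt, two responses and a label $o_i\in\{\pm1\}$. Given a reference policy $\mu$ and a temperature $\beta>0$, the *margins* of a policy $\pi$ are

$$
m_i(\pi)=o_i\beta\left(\log\frac{\pi(a_i\mid s_i)}{\mu(a_i\mid s_i)}-\log\frac{\pi(a_i'\mid s_i)}{\mu(a_i'\mid s_i)}\right).
$$

Let $\sigma$ be the sigmoid and $\ell(u)=-\log\sigma(u)$. If $x\in\{0,1\}^n$ marks the flipped labels, the preference loss is

$$
L_x(m)=\sum_{i=1}^n\big[(1-x_i)\,\ell(m_i)+x_i\,\ell(-m_i)\big].
$$

We use the same formula for $x\in[0,1]^n$ and write $|x|=\sum_i x_i$.

DPO minimizes $L_x(m(\pi))+R(\pi)$ over a class $\Pi$, where the regularizer $R\ge0$ does not depend on $x$. Neither $\Pi$ nor $R$ needs to be convex. This includes two-stage RLHF with an exact KL-regularized second stage, because the margins of $\pi\propto\mu e^{r/\beta}$ are signed differences of the reward $r$.

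### 2.2 Preference Attack

A *trainer* maps each flip pattern $x$ to a policy $\hat\pi(x)$, and we write $m(x)=m(\hat\pi(x))$. The attacker has a target $\pi^\dagger$ with margins $m^\dagger$. In one *retraining*, it chooses $x$ and observes $m(x)$. The problem of Yang et al. (2026a) is

$$
K^\star(\varepsilon)=\min\big\{|x|:\ x\in\{0,1\}^n,\ \|\hat\pi(x)-\pi^\dagger\|_1\le\varepsilon\big\},\tag{1}
$$

where we take $\|\pi-\pi'\|_1=\mathbb E_{s\sim\rho}\sum_a|\pi(a\mid s)-\pi'(a\mid s)|$ for a prompt distribution $\rho$.

On an arbitrary dataset, we measure error by the average Bernoulli divergence

$$
D(m)=\frac1n\sum_{i=1}^n\mathrm{KL}\big(\sigma(m_i^\dagger)\,\|\,\sigma(m_i)\big).
$$

Corollary 4.2 converts this into the policy distance in (1).

**Assumption 2.1 (Bounded margins).** The vector $m^\dagger$ and all outputs $m(x)$ lie in $[-B,B]^n$.

This assumption is in force in Sections 3 and 4. We put $\Lambda=2/\sigma'(B)=4+4\cosh B$.

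## 3 Label Flip Attack on General DPO

### 3.1 Effect of Label Flip Attack

Let $q_i=\sigma(-m_i^\dagger)$. This is the probability that label $i$ changes when it is resampled from the target.

**Lemma 3.1 (Flip-induced loss shift).** For all $x\in[0,1]^n$ and $m\in[-B,B]^n$,

$$
L_x(m)=L_0(m)+\langle x,m\rangle,\tag{2}
$$

$$
L_x(m)-L_x(m^\dagger)=nD(m)+\langle x-q,\ m-m^\dagger\rangle,\tag{3}
$$

$$
\|m-m^\dagger\|_2^2\le\Lambda nD(m).\tag{4}
$$

Identity (2) is the integrated form of the gradient shift in Yang et al. (2026a).

### 3.2 Monotone Trainers

**Definition 3.2 (Monotonicity and fit).** Let $\xi,\nu\ge0$. A trainer is *$\xi$-monotone* if

$$
\langle x-x',\ m(x)-m(x')\rangle\le\xi\qquad\text{for all }x,x'\in\{0,1\}^n.
$$

It is *$\nu$-fitting* if $L_x(m(x))\le L_x(m^\dagger)+\nu n$ for all $x\in\{0,1\}^n$.

Neither property requires a global minimum. Fitting only asks for a training loss about as small as the target's. DPO has both properties automatically.

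**Lemma 3.3 (DPO is monotone).** Suppose the trainer minimizes the DPO objective over any class $\Pi$, up to additive error $\epsilon$. Then it is $2\epsilon$-monotone. For every $\pi\in\Pi$, it is $\nu$-fitting with

$$
\nu=\big(\epsilon+R(\pi)+\|m(\pi)-m^\dagger\|_1\big)/n.
$$

**Assumption 3.4 (Capacity).** For some $H\ge1$, the outputs $m(x)$ are covered by at most $e^H$ unit $\ell_1$-balls with centers in $[-B,B]^n$.

For any architecture with $d$ weights stored in fixed precision, $H=O(d)$. Proposition 4.3 gives an alternative that does not involve model size.

### 3.3 Feasibility of Label Flip Attack

**Assumption 3.5 (Feasible $K$-flip attack).** Some $x^\star\in\{0,1\}^n$ satisfies $|x^\star|\le K$ and $\|m(x^\star)-m^\dagger\|_1\le\alpha n$.

Retrainings can refute this assumption. Let $P_K=\{w\in[0,1]^n:|w|\le K\}$. Given queries $x_1,\dots,x_T$, put $\Delta_t=m(x_t)-m^\dagger$ and

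$$
S=\min_{w\in P_K}\frac1T\sum_{t=1}^T\langle x_t-w,\Delta_t\rangle.\tag{5}
$$

One computes $S$ by sorting the entries of $\sum_t\Delta_t$.

**Lemma 3.6 (Impossibility certificate).** If the trainer is $\xi$-monotone, every flip pattern with $|x|\le K$ satisfies $\|m(x)-m^\dagger\|_1\ge S-\xi$.

The next section shows that this certificate has a converse: with the right queries, either $S$ is large or one query is a successful attack.

## 4 Retrain-and-Mix Attack (RAM-A)

### 4.1 Learning the Flips and Mixing with the Target

RAM-A maintains a fractional attack $w\in P_K$. It raises $w_i$ where the trained margin exceeds the target margin, and lowers it elsewhere. Each query mixes $w$ with a little of $q$.

> **Algorithm 1: Retrain-and-Mix Attack (RAM-A)**
>
> **Input:** target margins $m^\dagger$, the bound $B$, and integers $0\le K\le n$, $1\le\Gamma\le n$, $T\ge1$.
>
> 1. Set $\gamma=\Gamma/n$, $\tau=\gamma/(2\Lambda)$ and $w_1=0$.
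> 2. For $t=1,\dots,T$:
>    - Set $p_t=(1-\gamma)w_t+\gamma q$, and draw $x_{t,i}\sim\mathrm{Bernoulli}(p_{t,i})$ independently.
>    - Retrain to obtain $\Delta_t=m(x_t)-m^\dagger$.
>    - Let $w_{t+1}$ be the Euclidean projection of $w_t+\tau\Delta_t$ onto $P_K$.
> 3. Among queries with $|x_t|\le K+\Gamma$, let $\hat x$ minimize $D(m(x_t))$. If there is none, set $\hat x=0$.
>
> **Output:** $\hat x$ and the value $S$ in (5).

### 4.2 Theoretical Guarantees for RAM-A

#### 4.2.1 An attack or a certificate

Define

$$
\mathcal E=\min\left\{\frac{\sqrt{H(K+H)}}{\Gamma},\ \frac{nH}{\Gamma^2}\right\}.
$$

**Theorem 4.1 (Near-minimum attack for any policy class).** Let the trainer be $\nu$-fitting and satisfy Assumption 3.4. RAM-A flips at most $K+\Gamma$ labels, and with probability at least $1-2e^{-T/8}$,

$$
D(m(\hat x))\le 8\nu+\frac{8\max\{S,0\}}{\Gamma}+104\Lambda\mathcal E+\frac{8\Lambda Kn}{\Gamma^2T}.\tag{6}
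$$

If the trainer is also $\xi$-monotone and Assumption 3.5 holds, then $S\le\xi+\alpha n$, so

$$
D(m(\hat x))=O_B\left(\nu+\frac{\xi+\alpha n}{\Gamma}+\mathcal E+\frac{Kn}{\Gamma^2T}\right).\tag{7}
$$

Inequality (6) does not assume feasibility. For a $\xi$-monotone trainer, RAM-A therefore either achieves (7), or returns $S>\xi+\alpha n$ and rules out every $K$-flip attack of tolerance $\alpha$.

The proof uses the loss only through Lemma 3.1. It also applies to losses with fixed weights in $[0,1]$, after weighting the coordinates of $\Delta_t$ and the terms of $D$. This covers the trimming and soft-trimming objectives of Yang et al. (2026b).

#### 4.2.2 From margins to policy closeness

**Corollary 4.2 (The minimum-flip problem).** Let $|\Pi|\le e^H$ with $H\ge1$ and $\pi^\dagger\in\Pi$. Assume $|\beta\log(\pi/\mu)|\le B/2$ for all $\pi\in\Pi$, and let the trainer be exact DPO. Draw $s_i\sim\rho$ and $a_i,a_i'\sim\mu(\cdot\mid s_i)$ independently. The labels may be arbitrary.

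There are $c,C>0$, depending only on $B$ and $\beta$, with the following property. Let $\gamma=\Gamma/n$ and $\varepsilon,\delta\in(0,1)$, and suppose

$$
n\ge C\,\frac{H+R(\pi^\dagger)+\log(1/\delta)}{\gamma^2\varepsilon^2},\qquad T\ge C\left(\frac1{\gamma^2\varepsilon^2}+\log\frac1\delta\right).
$$

With probability at least $1-\delta$, if $K\ge K^\star(c\gamma\varepsilon^2)$, then RAM-A returns $\hat x$ with

$$
|\hat x|\le K+\gamma n,\qquad\|\hat\pi(\hat x)-\pi^\dagger\|_1\le\varepsilon.
$$

The number of retrainings depends on neither the dataset size nor the model size. If $K^\star$ is unknown, one can try budgets in steps of $\Gamma$. This costs a further $\Gamma$ flips and a factor $O(1/\gamma)$ in retrainings.

#### 4.2.3 Large models

Capacity enters only through the trainer's ability to fit the randomness of the flips. Stability controls the same quantity.

**Proposition 4.3 (Dimension-free guarantee).** Let the trainer be $\xi$-monotone and $\nu$-fitting, and let Assumption 3.5 hold. Suppose that changing one label changes the margin of that same comparison by at most $\kappa$. With probability at least $3/4-e^{-T/8}$,

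$$
D(m(\hat x))\le22\left(\nu+\frac{\xi+\alpha n+\kappa(K+\Gamma)}{\Gamma}+\frac{\Lambda Kn}{\Gamma^2T}\right).
$$

### 4.3 Impossibility Conditions for Better Attacks

A *black-box attacker* is a randomized algorithm that knows the dataset and target. It makes $T$ adaptive retrainings, with any number of flips in each, and outputs $x$. It is *$\eta$-successful* if $|x|\le K+\Gamma$ and $D(m(x))\le\eta$. Its computation is unrestricted.

**Theorem 4.4 (Optimality of RAM-A).** There are universal $c,C>0$ with the following property. Let $1\le K\le n/4$, $1\le\Gamma\le n/32$ and $T\ge1$. For every black-box attacker and each case below, there is an instance with $B=2$ and $\nu=0$ that satisfies Assumption 3.5 and has the stated properties.

**(a) Capacity.** Let $H$ be an integer with $C\log n\le H\le K$, and let $\Gamma\ge\sqrt{KH}$. The instance has $\xi=\alpha=0$ and at most $e^H$ policies. For $\eta=c\mathcal E$, the success probability is at most $(T+1)e^{-cH}$.

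**(b) Retrainings.** Let $Cn\log n/\Gamma^2\le\eta\le\min\{c,K/n\}$ and $T\le cKn/(\Gamma^2\eta)$. The instance has $\xi=\alpha=0$ and at most $2n+1$ policies. The success probability is at most $2e^{-cK}$.

**(c) Tolerance.** Let $\alpha n\in\{1,\dots,K\}$. The instance has $\xi=0$ and four policies. For $\eta=c\min\{1,\alpha n/\Gamma\}$, the success probability is at most $(T+1)e^{-c\alpha n}$.

**(d) Monotonicity.** Let $\xi>0$. The instance has $\alpha=0$, three policies and a $\xi$-monotone trainer. For $\eta=c\min\{1,\xi/\Gamma\}$, the success probability is at most $(T+1)2^{-K}$.

In (a)–(c), the trainer is exact unregularized DPO.

Thus every term of (7) after the fitting error $\nu$ is tight in these ranges. The lower limit on $\eta$ in (b) is the capacity term for $H=\Theta(\log n)$. Case (c) explains why Corollary 4.2 compares against attacks with a smaller tolerance.

Revealing the policy class does not remove the capacity term for efficient attackers.

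**Theorem 4.5 (White-box hardness).** Fix $\vartheta\in(1/2,1)$. Let $K=n/4$, $\Gamma=\lceil n^\vartheta\rceil$ and $\eta=cn\log n/\Gamma^2$, for a small universal $c>0$. Given a list of $n^{O(1)}$ margin vectors in $[-2,2]^n$ that includes the target, it is NP-hard to distinguish the following cases:

1. Some attack with at most $K$ flips makes the target the unique minimizer of $L_x$.
2. After any attack with at most $K+\Gamma$ flips, every minimizer has $D>\eta$.

## 5 Convex Gap Rounding Attack (CGR-A)

### 5.1 An Exact Convex Objective

We now take the log-linear setting of Yang et al. (2026a), with features $\psi(s,a)\in\mathbb R^d$ of norm at most one. Assumption 2.1 is not needed here. Let $V$ have columns $v_i=o_i\beta(\psi(s_i,a_i)-\psi(s_i,a_i'))$, and measure $\theta$ relative to the reference parameter. The objective is

$$
F_w(\theta)=L_w(V^\top\theta)+\tfrac\lambda2\|\theta\|_2^2,
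$$

with minimizer $\hat\theta(w)$. Define the gap $\Phi(w)=F_w(\theta^\dagger)-F_w(\hat\theta(w))$.

**Lemma 5.1 (The attack error is convex).** The function $\Phi$ is convex, depends on $w$ only through $Vw$, and satisfies

$$
\Phi(w)=\sum_{i=1}^n\mathrm{KL}\big(\sigma(v_i^\top\hat\theta(w))\,\|\,\sigma(v_i^\top\theta^\dagger)\big)+\frac\lambda2\|\hat\theta(w)-\theta^\dagger\|_2^2.
$$

So $\Phi$ is itself a divergence between the trained policy and the target. Let $\kappa$ be an upper bound on $v_i^\top\nabla^2F_0(\hat\theta(w))^{-1}v_i$ over all $i$ and $w\in P_K$. The choice $\kappa=4\beta^2/\lambda$ is always valid.

> **Algorithm 2: Convex Gap Rounding Attack (CGR-A)**
>
> 1. Approximately minimize $\Phi$ over $P_K$ to obtain $w$.
> 2. Add a dummy coordinate with $v_0=0$ and $w_0=\lceil|w|\rceil-|w|$.
> 3. Keeping $Vw$ and $|w|$ fixed, move within the unit cube until at most $d+1$ coordinates are fractional.
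> 4. While two coordinates $i,j$ are fractional, consider the segment of the cube through $w$ in direction $e_i-e_j$. Move to the endpoint with smaller $\Psi(w)=\Phi(w)+\kappa\sum_lw_l(1-w_l)$.
> 5. Drop the dummy coordinate and output the result $\hat x$.

### 5.2 Theoretical Guarantees for CGR-A

**Theorem 5.2 (No extra flips).** For every dataset, target, integer budget $K$ and $\epsilon>0$, CGR-A returns $\hat x\in\{0,1\}^n$ with $|\hat x|\le K$ and

$$
\Phi(\hat x)\le\min_{x\in\{0,1\}^n,\ |x|\le K}\Phi(x)+\kappa\min\left\{K,\frac{d+1}4\right\}+\epsilon.
$$

Its running time is polynomial in the input size, $\beta$, $1/\lambda$ and $1/\epsilon$. For a universal $c>0$, achieving additive error $cd$ is NP-hard, even with $\beta=\lambda=\kappa=1$.

When an exact $K$-flip attack exists, CGR-A therefore reaches average divergence $O(\beta^2d/(\lambda n))$ with $K$ flips. No separation or coherence condition is involved.

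## 6 Conclusion

We have reduced near-minimum label flip attacks to training, for general policy classes, and determined the cost of this reduction in flips, error and retrainings. For a learner of moderate capacity that can be retrained, neither nonconvexity nor secret features make targeted poisoning hard.

Our results are theoretical and have two limits. The attacker must specify target margins on the whole dataset, so a goal given only as a held-out behavior is not covered. We have also proved monotonicity only for approximate minimizers. How small $\xi$ is for stochastic gradient training of large networks remains open.

## A Introduction: Additional Related Work

### A.1 Model-Targeted Attacks

Mei and Zhu (2015) and Lu et al. (2023) attack through the stationarity conditions of training. Building on Steinhardt et al. (2017), Suya et al. (2021) inject points by online learning and prove convergence to the target for convex learners. They also give a lower bound based on a model with smaller loss than the target, which is a forerunner of Lemma 3.6. Their upper and lower bounds are not shown to match.

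Recent work gives single-level reformulations for logistic regression (Costa et al., 2026) and exact certification by mixed-integer programming (Sosnin et al., 2026). We know of no earlier oracle-efficient attack with near-minimum cost for general nonconvex classes.

### A.2 Black-Box Attacks and Teaching

Etesami et al. (2020) attack arbitrary learners, provided the desired event already has non-negligible probability. Dasgupta et al. (2019) teach a black-box consistent classifier using correctly labeled examples, within logarithmic factors of the smallest teaching set.

### A.3 Techniques

Identity (2) is a case of the loss factorization of Patrini et al. (2016). Steering an optimizer by gradient steps on its responses appears in Roth et al. (2016), under strong concavity, and in inverse optimization (Bärmann et al., 2017). Our addition is the mixing step, which turns monotonicity into closeness without convexity.

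We use the regret analysis of Zinkevich (2003), an offset bound in the style of Liang et al. (2015), and pipage rounding (Ageev and Sviridenko, 2004). Theorem 4.5 amplifies a set splitting gap in the manner of Charikar et al. (2011).

## B Proofs of Theorems

### B.1 Proof of Lemma 3.1

The identity $\ell(-u)=\ell(u)+u$ gives (2). The $i$th term of $L_q(m)$ is the cross-entropy of $\sigma(m_i)$ against $\sigma(m_i^\dagger)$. Hence $L_q(m)-L_q(m^\dagger)=nD(m)$, and (2) gives (3). Finally, $\nabla L_q(m^\dagger)=0$ and $\ell''\ge\sigma'(B)$ on $[-B,B]$, so Taylor's theorem gives (4). ∎

### B.2 Proof of Lemma 3.3

Compare $\hat\pi(x)$ with $\hat\pi(x')$ under the objective for $x$, and then the reverse under the objective for $x'$. Add the two inequalities. By (2), the terms $L_0$ and $R$ cancel, leaving $\langle x-x',m(x)-m(x')\rangle\le2\epsilon$.

For the second claim, $R\ge0$ gives $L_x(m(x))\le L_x(m(\pi))+R(\pi)+\epsilon$. The function $L_x$ is 1-Lipschitz in $\ell_1$, which finishes the proof. ∎

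### B.3 Proof of Lemma 3.6

Fix $x$ with $|x|\le K$. For each $t$,

$$
\langle x_t-x,\Delta_t\rangle=\langle x_t-x,m(x_t)-m(x)\rangle+\langle x_t-x,m(x)-m^\dagger\rangle\le\xi+\|m(x)-m^\dagger\|_1.
$$

Average over $t$ and use $x\in P_K$. ∎

### B.4 Proof of Theorem 4.1

Write $D_t=D(m(x_t))$ and $\bar D=\frac1T\sum_tD_t$. Let $w$ attain the minimum in (5).

**Step 1 (decomposition).** The fitting property and (3) give $nD_t\le\nu n+\langle q-x_t,\Delta_t\rangle$. The definition of $p_t$ gives

$$
\gamma(q-x_t)=(p_t-x_t)+(1-\gamma)(x_t-w)+(1-\gamma)(w-w_t).
$$

Multiply the inequality by $\gamma$ and average over $t$:

$$
\Gamma\bar D\le\Gamma\nu+\frac1T\sum_t\langle p_t-x_t,\Delta_t\rangle+(1-\gamma)S+\frac{1-\gamma}T\sum_t\langle w-w_t,\Delta_t\rangle.\tag{8}
$$

**Step 2 (regret).** Projection onto $P_K$ does not increase the distance to $w$, so

$$
\|w_{t+1}-w\|_2^2\le\|w_t-w\|_2^2-2\tau\langle w-w_t,\Delta_t\rangle+\tau^2\|\Delta_t\|_2^2.
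$$

Sum over $t$, and use $\|w_1-w\|_2^2\le K$ and (4). On every sample path,

$$
\frac1T\sum_t\langle w-w_t,\Delta_t\rangle\le\frac K{2\tau T}+\frac{\tau\Lambda n}2\bar D=\frac{\Lambda Kn}{\Gamma T}+\frac\Gamma4\bar D.\tag{9}
$$

**Step 3 (sampling error).** Fix $0<u\le1/(4\Lambda)$, and note that $\Lambda\ge\max\{8,B,B^2\}$. Let $\mathcal N$ consist of the centers in Assumption 3.4, each shifted by $-m^\dagger$. Define

$$
Z_t=\max_{\Delta\in\mathcal N}\Big[\langle p_t-x_t,\Delta\rangle-u\sum_ip_{t,i}\Delta_i^2\Big].
$$

Fix $\Delta\in\mathcal N$ and condition on the past. The variables $Y_i=u(p_{t,i}-x_{t,i})\Delta_i$ are independent and centered, with $|Y_i|\le2Bu\le1$. Hence $\mathbb Ee^{Y_i}\le1+\mathbb EY_i^2\le\exp(u^2p_{t,i}\Delta_i^2)$.

Summing over $\mathcal N$ shows that $e^{uZ_t}$ has conditional expectation at most $e^H$. So $\mathbb E\exp(u\sum_tZ_t)\le e^{HT}$. By Markov's inequality, $\frac1T\sum_tZ_t\le(H+1)/u$ with probability at least $1-e^{-T}$.

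Replacing $\Delta_t$ by a nearest point of $\mathcal N$ changes the bracket by at most $1+4Bu\le1/u$. On the event above, therefore,

$$
\frac1T\sum_t\langle p_t-x_t,\Delta_t\rangle\le\frac{3H}u+\frac uT\sum_{t,i}p_{t,i}\Delta_{t,i}^2.\tag{10}
$$

There are two ways to bound the right side.

- By (4), $\sum_ip_{t,i}\Delta_{t,i}^2\le\Lambda nD_t$. With $u=\gamma/(4\Lambda)$, the right side is at most $12\Lambda nH/\Gamma+\Gamma\bar D/4$.
- Since $p_{t,i}\le w_{t,i}+\gamma$, also $\sum_ip_{t,i}\Delta_{t,i}^2\le4B^2K+\Lambda\Gamma D_t$. With $u=\frac1{4\Lambda}\sqrt{H/(K+H)}$, the right side is at most $13\Lambda\sqrt{H(K+H)}+\Gamma\bar D/4$.

Choose $u$ according to which term attains the minimum in $\mathcal E$. This choice is deterministic, and it bounds (10) by $13\Lambda\Gamma\mathcal E+\Gamma\bar D/4$. Substituting this and (9) into (8) gives

$$
\bar D\le2\nu+\frac{2\max\{S,0\}}\Gamma+26\Lambda\mathcal E+\frac{2\Lambda Kn}{\Gamma^2T}.\tag{11}
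$$

**Step 4 (the budget).** If a sum of independent Bernoulli variables has an integer mean, that mean is a median (Jogdeo and Samuels, 1968). We have $|p_t|\le\min\{n,K+\Gamma\}$. Raising the probabilities until their sum equals this integer shows that $|x_t|\le K+\Gamma$ has conditional probability at least $1/2$.

By the Azuma–Hoeffding inequality, at least $T/4$ queries are within budget, except with probability $e^{-T/8}$. Fewer than $T/4$ queries have $D_t>4\bar D$. So $D(m(\hat x))\le4\bar D$, and (11) gives (6). Lemma 3.6 applied to $x^\star$ gives (7). ∎

### B.5 Proof of Corollary 4.2

Fix $\pi\in\Pi$. Put $Q=e^{B/(2\beta)}$, $r=\log(\pi/\pi^\dagger)$ and

$$
A(\pi)=\beta\,\mathbb E|r(s,a)-r(s,a')|,\qquad A_n(\pi)=\tfrac1n\|m(\pi)-m^\dagger\|_1,
$$

where $(s,a,a')$ is a fresh comparison. We first show that

$$
\frac\beta{Q^2}\|\pi-\pi^\dagger\|_1\le A(\pi)\le2\beta Q\|\pi-\pi^\dagger\|_1.\tag{12}
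$$

The upper bound follows from $|\pi-\pi^\dagger|\ge\min\{\pi,\pi^\dagger\}|r|\ge\mu|r|/Q$. For the lower bound, fix a prompt and write

$$
\pi(a)-\pi^\dagger(a)=\sum_{a'}\big[\pi(a)\pi^\dagger(a')-\pi^\dagger(a)\pi(a')\big].
$$

Both products are at most $Q^2\mu(a)\mu(a')$, and their log-ratio is $r(a)-r(a')$. So each bracket has absolute value at most $Q^2\mu(a)\mu(a')|r(a)-r(a')|$. Summing proves (12).

Next, $A_n(\pi)$ does not depend on the labels. It averages independent variables in $[0,2B]$ with mean $A(\pi)$. By multiplicative Chernoff bounds and a union bound, with probability at least $1-\delta/2$ all $\pi\in\Pi$ satisfy

$$
A_n\le2A+u,\qquad A\le2A_n+u,\qquad u=O\big(B(H+\log(4/\delta))/n\big).
$$

Suppose $K\ge K^\star(c\gamma\varepsilon^2)$. By (12), Assumption 3.5 holds with $\alpha=O_{B,\beta}(c\gamma\varepsilon^2+u)$. Lemma 3.3 gives $\xi=0$ and $\nu=R(\pi^\dagger)/n$. Except with further probability $\delta/2$, Theorem 4.1 yields

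$$
D(m(\hat x))=O_{B,\beta}\left(\frac{R(\pi^\dagger)}n+c\varepsilon^2+\frac u\gamma+\frac H{\gamma^2n}+\frac1{\gamma^2T}\right)=O_{B,\beta}\big((c+1/C)\,\varepsilon^2\big).
$$

By (4), $A_n(\hat\pi(\hat x))\le\sqrt{\Lambda D(m(\hat x))}$. Apply $A\le2A_n+u$ and (12), then take $c$ small and $C$ large. ∎

### B.6 Proof of Proposition 4.3

Let $x^{i\to b}$ denote $x$ with coordinate $i$ set to $b$. Conditionally on the past,

$$
\mathbb E\langle p_t-x_t,\Delta_t\rangle=\sum_ip_{t,i}(1-p_{t,i})\,\mathbb E\big[m_i(x_t^{i\to0})-m_i(x_t^{i\to1})\big]\le\kappa(K+\Gamma).
$$

Take expectations in (8), and use (9) and $S\le\xi+\alpha n$. Then $\mathbb E\bar D$ is at most $4/3$ times the parenthesis in the statement. Markov's inequality gives $\bar D\le4\,\mathbb E\bar D$ with probability at least $3/4$. Step 4 of Section B.4 costs another factor of 4, and $64/3<22$. ∎

### B.7 Two Lemmas for the Lower Bounds

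The hard instances have $n$ distinct prompts with two responses each, a uniform reference, $\beta=1$ and all $o_i=1$. Every vector in $\mathbb R^n$ is then the margin vector of exactly one policy. The target is $m^\dagger=0$, and it always belongs to the class. Ties are broken by a fixed order.

Let $f(u)=\log\cosh(u/2)$, so $f(u)\le u^2/8$. Then $nD(m)=\sum_if(m_i)$, and (3) becomes

$$
\operatorname{gap}_x(m):=L_x(m)-L_x(0)=nD(m)+\langle x-\tfrac12\mathbf 1,m\rangle.\tag{13}
$$

Write $y(x)=(2x_i-1)_{i\le K}\in\{\pm1\}^K$.

**Lemma B.1 (Decoy policies).** Let $1\le K\le n/4$ and $0<\eta\le10^{-3}$. There are flip patterns $x^z$, for $z\in\{\pm1\}^K$, with $y(x^z)=z$ and $|x^z|\le K$, for which the following holds.

Let $G(y)=\frac12\langle y,\chi\rangle+b$, where $\chi\in[-1,1]^K$, $\|\chi\|_2^2\le\eta n$ and $|b|\le\eta n/2$. Then $G$ determines two *decoys* $m^\pm\in[-2,2]^n$ such that:

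1. $D(m^\pm)\ge3\eta/2$;
2. $\operatorname{gap}_{x^z}(m^\pm)\ge G(z)-8\eta$ for every $z$;
3. $\min_\pm\operatorname{gap}_x(m^\pm)\le G(y(x))+8\eta\Gamma$ whenever $|x|\le K+\Gamma$.

*Proof.* Let $\zeta\in\{0,\pm1\}^{n-K}$ have $\lfloor(n-K)/2\rfloor$ entries of each sign. Put $g=8\eta$ and

$$
m^\pm=g\mathbf 1+(\chi,\pm r\zeta),\qquad r\in[0,1].
$$

Both signs give the same value of $D$. At $r=0$, we have $nD\le(g^2n+\eta n)/4<\eta n$. At $r=1$, at least $n/2$ entries have magnitude at least $1/2$, so $nD\ge nf(1/2)/2>5\eta n$. Choose the least $r$ with

$$
nD(m^\pm)=g(n/2-K)+b.
$$

The right side lies in $[1.5\eta n,\,4.5\eta n]$, so $r$ exists and claim 1 holds.

Let $x'$ be the last $n-K$ coordinates of $x$. By (13),

$$
\operatorname{gap}_x(m^\pm)=G(y(x))+g(|x|-K)\pm r\langle x',\zeta\rangle.
$$

This proves claim 3. To define $x^z$, set the first $K$ coordinates according to $z$. Then add equally many flips on the two sign classes of $\zeta$, until the total is $K-1$ or $K$. The last term vanishes, which proves claim 2. ∎

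**Lemma B.2 (A small family of sign vectors).** For integers $1\le J\le N$, there is $\Omega\subseteq\{\pm1\}^N$ with $|\Omega|\le2^J(2N)^4$, constructible in time polynomial in this bound, such that

$$
\min_{\omega\in\Omega}\langle\omega,v\rangle\le-\sqrt{\frac J{6N}}\,\|v\|_1\qquad\text{for all }v\in\mathbb R^N.
$$

*Proof.* Take a field of characteristic two with between $N$ and $2N$ elements. Evaluate a random polynomial of degree at most three at $N$ distinct points, and keep one bit of each value. This gives a 4-wise independent uniform sign vector $\omega$ with at most $(2N)^4$ outcomes.

Split the coordinates into $J$ blocks of size at most $2N/J$. For a block $I$, the variable $Z=\langle\omega_I,v_I\rangle$ has $\mathbb EZ^2=\|v_I\|_2^2$ and $\mathbb EZ^4\le3\|v_I\|_2^4$. Hölder's inequality gives

$$
\mathbb E|Z|\ge\|v_I\|_2/\sqrt3\ge\sqrt{J/(6N)}\,\|v_I\|_1.
$$

Hence some outcome has $\sum_I|\langle\omega_I,v_I\rangle|\ge\sqrt{J/(6N)}\,\|v\|_1$. Let $\Omega$ contain every outcome under all $2^J$ sign changes of the blocks. ∎

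### B.8 Proof of Theorem 4.4

In each case we draw a random instance and bound the success probability for every fixed value of the attacker's randomness. Averaging then gives a single hard instance. Decreasing $\eta$ only makes success harder, so we may use different constants in the four cases.

**(a) Capacity.** Put $c_0=1/2500$ and

$$
\eta=c_0\min\Big\{\frac{\sqrt{KH}}\Gamma,\frac{nH}{\Gamma^2}\Big\},\qquad h^2=\min\Big\{1,\frac{\eta n}K\Big\},\qquad b=\eta\Gamma,\qquad W=h\sqrt{KH}.
$$

Then $c_0\mathcal E/\sqrt2\le\eta\le c_0$ and $b\ge c_0H\ge2$. We also have $b^2\le c_0^2KH$ and $b^2\le c_0\eta nH$, with equality in at least one. It follows that

$$
b\le W/50,\qquad b^2/(h^2K)\ge c_0^2H.
$$

Take $\Omega$ from Lemma B.2 with $N=K$ and $J=H$. Let $\mathcal M$ contain $0$ and the decoys of $G_\omega(y)=\frac h2\langle y,\omega\rangle+b$ for all $\omega\in\Omega$. Since $H\ge C\log n$, we have $|\mathcal M|\le e^H$.

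For every $y$, some $\omega$ has $G_\omega(y)\le-W/5+b$. So for every $x$ within the budget $K+\Gamma$, some decoy has gap at most $-W/5+9b<0$. Every attack on $\mathcal M$ therefore fails.

Now draw $z\in\{\pm1\}^K$ uniformly. Form $\mathcal M_z$ by deleting the decoys with $G_\omega(z)<1$. Under $x^z$, the target is the unique minimizer in $\mathcal M_z$. By Hoeffding's inequality, a fixed decoy is deleted with probability at most

$$
\Pr\big(h\langle z,\omega\rangle<-b\big)\le e^{-c_0^2H/2}.
$$

Run the attacker against $\mathcal M$, counting its output as query $T+1$. The answers do not depend on $z$. If none of them is deleted, the run against $\mathcal M_z$ is identical and fails. A union bound proves (a).

**(b) Retrainings.** Take $c\le2^{-21}$ and put

$$
h=\sqrt{\eta n/K},\qquad\varrho=\frac{64\eta\Gamma}{hK},\qquad N=\lceil1024/\varrho^2\rceil.
$$

The hypotheses give $T\varrho^2\le1/512$ and $K\varrho^2\ge4096\,C\log n$. In particular, $\varrho<1$ and $N\le n$.

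Draw $z\in\{\pm1\}^K$ uniformly. Given $z$, draw $\omega_1,\dots,\omega_N\in\{\pm1\}^K$ with independent entries and $\mathbb E\omega_j=\varrho z$. The class contains $0$ and the decoys of

$$
G_j(y)=\tfrac h2\langle y,\omega_j\rangle-16\eta\Gamma,\qquad j=1,\dots,N.
$$

Let $\bar\omega$ be the average of the $\omega_j$. Call the instance *good* if

$$
\langle z,\omega_j\rangle\ge\tfrac34K\varrho\ \text{ for all }j,\qquad\|\bar\omega-\varrho z\|_1\le K\varrho/8.
$$

The first condition fails with probability at most $Ne^{-K\varrho^2/32}\le1/4$. The second fails with probability at most $1/4$, because $\mathbb E\|\bar\omega-\varrho z\|_1\le K/\sqrt N\le K\varrho/32$.

On a good instance, $G_j(z)\ge8\eta\Gamma>8\eta$ for all $j$. So $x^z$ makes the target the unique minimizer. A successful output $x$ must make every decoy gap nonnegative. By claim 3 of Lemma B.1, $\langle y(x),\omega_j\rangle\ge K\varrho/4$ for all $j$. Averaging over $j$ and using goodness gives

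$$
\langle y(x),z\rangle\ge K/8.\tag{14}
$$

It remains to bound the probability of (14), without conditioning on goodness. Each answer has one of $2N+1$ names: the target, or a pair $(j,\pm)$. Fix a sequence of $T$ names and feed the corresponding policies to the attacker. Its output is then a function of at most $T$ specified vectors $\omega_j$.

Let $\mathbb P$ be the joint law of $z$ and these vectors, and let $\mathbb Q$ make them all independent and uniform. Under $\mathbb Q$, event (14) has probability at most $e^{-K/128}$. Also,

$$
\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le(1+\varrho^2)^{KT}.
$$

By Cauchy–Schwarz and a union bound over name sequences, (14) has probability at most

$$
(2N+1)^T\,e^{KT\varrho^2/2-K/256}\le e^{KT\varrho^2-K/256}\le e^{-K/512}.
$$

Conditioning on goodness at most doubles this bound, which proves (b).

**(c) Tolerance.** Put $k=\alpha n$ and $\eta=10^{-3}\min\{1,k/\Gamma\}$. Let $\mathcal M$ contain $0$ and the two decoys of the constant function $G=-9\eta\Gamma$. Every attack on $\mathcal M$ fails, by claim 3 of Lemma B.1.

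Draw $z\in\{\pm1\}^K$ uniformly and add the policy $m^z=-(z_1,\dots,z_k,0,\dots,0)$. Then $\|m^z\|_1=\alpha n$ and

$$
\operatorname{gap}_x(m^z)=kf(1)-\tfrac12\sum_{i\le k}y_i(x)z_i,\qquad0.12<f(1)<0.125.
$$

At $x^z$ this gap is below $-3k/8$, while the decoy gaps are at least $-17\eta\Gamma\ge-0.017k$. So $x^z$ produces $m^z$, and Assumption 3.5 holds.

For a fixed query, the gap of $m^z$ is nonpositive with probability at most $e^{-k/40}$. Except with probability $(T+1)e^{-k/40}$, the run therefore coincides with the failing run against $\mathcal M$.

**(d) Monotonicity.** Use the class $\mathcal M$ from (c), with $\eta=10^{-3}\min\{1,\xi/\Gamma\}$. Draw $z$ uniformly. The trainer returns the target at $x^z$ and the exact minimizer elsewhere. It is $0$-fitting. Its optimization error is at most $17\eta\Gamma$, so it is $\xi$-monotone by Lemma 3.3.

The attacker fails unless its run against the exact trainer includes $x^z$. This has probability at most $(T+1)2^{-K}$. ∎

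### B.9 Proof of Theorem 4.5

We use the following result of Guruswami (2004), in the bounded-occurrence form of Spielman and Zhang (2022, Lemma 3.2).

**Fact B.3 (Set splitting).** There is $\phi>0$ for which the following is NP-hard. The input is a $0/1$ matrix $A$ with $N$ rows, four ones in each row, and at most three ones in each column. One must distinguish:

- YES: $Az=0$ for some sign vector $z$;
- NO: for every sign vector $y$, at least $\phi N$ entries of $Ay$ are nonzero.

Nonzero entries of $Ay$ have magnitude at least two. Delete the zero columns and let $K$ be the number that remain, so $K/4\le N\le K$. We may assume that $K$ is large.

Set $n=4K$ and $h=\sqrt{\eta n/K}$. Take $\Omega\subseteq\{\pm1\}^N$ from Lemma B.2 with $J=\lceil\log n\rceil$. The list contains $0$ and the decoys of

$$
G_\omega(y)=\tfrac h6\langle\omega,Ay\rangle+1,\qquad\omega\in\Omega.
$$

Lemma B.1 applies, since $\chi=hA^\top\omega/3$ has entries in $[-h,h]$, while $\eta\to0$ and $\eta n\to\infty$. The list has polynomial size.

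In the YES case, every decoy has gap at least $1-8\eta>1/2$ at $x^z$.

In the NO case, $\|Ay\|_1\ge2\phi N$ for all $y$. Lemma B.2 gives, for a constant $c'>0$ that depends only on $\phi$,

$$
\min_\omega G_\omega(y)\le1-c'\sqrt{\eta n\log n}=1-\frac{c'}{\sqrt c}\,\eta\Gamma.
$$

Choose $c$ with $c'/\sqrt c\ge10$. Since $\eta\Gamma\to\infty$, every $x$ within budget leaves a decoy with gap at most $1-2\eta\Gamma\le-1$.

The amplitude $r$ in Lemma B.1 can be found by bisection. Computing all margins to accuracy $n^{-2}$ changes each loss by at most $1/n$, and each value of $D$ by at most $n^{-2}$. Both conclusions survive this rounding. ∎

### B.10 Proof of Lemma 5.1

Identity (2) holds for all real margins, so $F_w(\theta)=F_0(\theta)+\langle Vw,\theta\rangle$. Therefore

$$
\Phi(w)=\max_\theta\big[F_0(\theta^\dagger)-F_0(\theta)+\langle Vw,\theta^\dagger-\theta\rangle\big]
$$

is a maximum of affine functions of $Vw$. At the maximizer, $Vw=-\nabla F_0(\hat\theta(w))$. Hence $\Phi(w)$ is the Bregman divergence of $F_0$ at $\theta^\dagger$, based at $\hat\theta(w)$. The stated formula follows from

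$$
\ell(u)-\ell(v)-\ell'(v)(u-v)=\mathrm{KL}\big(\sigma(v)\,\|\,\sigma(u)\big).\qquad∎
$$

### B.11 Proof of Theorem 5.2

**Guarantee.** Differentiating the optimality condition gives

$$
\nabla\Phi(w)=V^\top(\theta^\dagger-\hat\theta(w)),\qquad\nabla^2\Phi(w)=V^\top\nabla^2F_0(\hat\theta(w))^{-1}V.
$$

So $\Phi$ is $(4\beta^2n/\lambda)$-smooth. Its value and gradient are computed by solving a strongly convex problem. Projected gradient descent performs step 1 to accuracy $\epsilon/2$ in the stated time.

After step 2, the total mass is an integer at most $K$. Later steps preserve this mass, so the original coordinates stay in $P_K$.

If more than $d+1$ coordinates are fractional, some nonzero direction supported on them preserves both $Vw$ and $|w|$. Following it until a coordinate becomes integral leaves $\Phi$ unchanged. Step 3 therefore takes at most $n+1$ moves, after which

$$
\Psi(w)\le\min_{P_K}\Phi+\frac\epsilon2+\kappa\min\Big\{K,\frac{d+1}4\Big\}.
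$$

Along $e_i-e_j$, the second derivative of $\Phi$ is

$$
(v_i-v_j)^\top\nabla^2F_0(\hat\theta(w))^{-1}(v_i-v_j)\le4\kappa,
$$

and that of the penalty is $-4\kappa$. So $\Psi$ is concave on the segment, and the better endpoint does not increase it.

Each move makes a further coordinate integral. Since the total mass is an integer, a single fractional coordinate cannot remain. Comparing endpoints to accuracy $\epsilon/(2n)$ loses at most $\epsilon/2$ in total. At the end $\Psi=\Phi$, which proves the bound.

**Hardness.** Take $A$ from Fact B.3, with $d=N$ rows and $n$ columns. Set $V=A/4$, $\beta=\lambda=1$, $\theta^\dagger=0$ and $K=n$. This dictionary is realized by $o_i=1$, $\psi(s_i,a_i)=v_i$ and $\psi(s_i,a_i')=0$. Since $\|v_i\|_2\le1$, the bound $\kappa=1$ is valid.

We have $\nabla F_x(0)=A(2x-\mathbf 1)/8$. In the YES case this vanishes for some $x$, so $\min_x\Phi(x)=0$.

In the NO case, $\|A\|_2^2\le12$ shows that $F_x$ is 2-smooth. Hence every binary $x$ satisfies

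$$
\Phi(x)\ge\tfrac14\|\nabla F_x(0)\|_2^2\ge\phi d/64.
$$

An algorithm with additive error $\phi d/128$ would distinguish the two cases. ∎
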